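# ON THE NUMBER OF BINDING CONSTRAINTS OF AN INTEGER PROGRAM WITH REAL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a finite system of linear inequalities has a real coefficient matrix of rank $d\ge 1$ and no integer solution. We show that some subsystem of at most $\binom{2d}{d}+2\le 4^d$ inequalities has no integer solution, however many variables there are. Equivalently, every additive subgroup of $\mathbb R^d$ has Helly number at most $\binom{2d}{d}+2$. The bound $2^d$ for rational data fails by an exponential factor: there are systems with algebraic coefficients that need $e^{d-o(d)}$ inequalities. The rational representation of equality-constrained integer programs is also extended to inequalities. It then requires several rational affine subspaces, whose number in the worst case again lies between $e^{d-o(d)}$ and $4^d$.

AMS Subject Classification - 90C10, 52A35

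Key Words - Integer programming, Irrational data, Binding constraints, Helly number

## 1. Introduction

Duality results and sampling algorithms for integer programs often rest on the fact that few constraints are needed to certify infeasibility or optimality. We consider this question for sets of the form

$$S\equiv\{x\mid Ax\le b,\ x\in\mathbb Z^n\},\tag{1}$$

where $A$ is a real matrix of rank $d\ge1$ and $b$ is a real vector. Sign restrictions, if present, count as rows of $A$.

Doignon [8], Bell [3] and Scarf [14] proved that if $S$ is empty, then at most $2^n$ of the inequalities already have no integer solution. When $A$ is rational, the group $A\mathbb Z^n$ is a lattice of rank $d$, and the bound improves to $2^d$. When $A$ is irrational, this group need not be discrete, and the surplus variables cannot be eliminated. Meyer and Wage [12] described what happens for equations: one real equation in integer variables is equivalent to a system of rational equations, possibly a large one. They also showed that their polyhedrality theorem fails for inequalities. The rank alone might therefore be expected to say little about (1).

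Let $H(d)$ be the supremum of the number of inequalities in a minimal system without integer solutions, taken over all $n$ and all real matrices of rank at most $d$. We prove that

$$\exp\bigl(d-O(d^{3/4}\log d)\bigr)\ \le\ H(d)\ \le\ \binom{2d}{d}+2 .\tag{2}$$

Thus the growth remains singly exponential in the rank, but its base is at least $e$ rather than $2$.

The problem has an equivalent form for groups. The *Helly number* $h(G)$ of a subgroup $G\subseteq\mathbb R^d$ is the least $h$ such that every finite family of convex sets with no common point in $G$ has a subfamily of at most $h$ sets with the same property. We shall see that $H(d)=\sup_G h(G)$. Closed subgroups are covered by the formula $h(\mathbb Z^l\times\mathbb R^k)=(k+1)2^l$ of Hoffman [11] and Averkov and Weismantel [2]. De Loera, La Haye, Oliveros and Roldán-Pensado [6] found a subgroup of $\mathbb R^3$ with $h(G)\ge9$, and conjectured that $h(G)$ is finite for every subgroup. The upper bound in (2) is a uniform and explicit form of this conjecture.

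The classical proof averages two points of equal parity. A non-discrete group can have arbitrarily many parity classes, so in Section 2 we replace parity by a zero-sum theorem modulo a prime that depends on the data. This also gives a version of the Meyer–Wage representation for inequalities. Section 3 proves the upper bound in (2), where the main difficulty is that optima need not be attained. Section 4 proves the lower bound.

## 2. A Rational Decomposition

In this section we show that $S$ is covered by a bounded number of rational affine subspaces, in each of which the linear programming relaxation has an integer point in its relative interior. Put

$$W(d)\equiv\binom{2d-1}{d}+1,\qquad\text{so that}\qquad 2W(d)=\binom{2d}{d}+2 .$$

We use the following theorem of Zakharov [16, Proposition 1.3], which sharpens a bound of Naslund [13].

**Zero-Sum Theorem:** Let $p$ be a prime, and let $v_1,\dots,v_s\in\mathbb F_p^d$, not necessarily distinct, with $s>W(d)$. Then there are integers $m_j$ with $0\le m_j<p$, $\sum m_j=p$ and $\sum m_jv_j=0$.

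We also use two standard facts about subgroups of $\mathbb R^d$ [5, Chapter VII, §1].

- **(F1)** A closed subgroup of $\mathbb R^d$ contains a largest linear subspace, and coincides with it in a neighborhood of $0$.
- **(F2)** (Kronecker) Let $Y\subseteq\mathbb R^d$ be finite and non-empty, and let $\langle Y\rangle$ be the set of its affine combinations with integer weights. A point $z$ lies in the closure of $\langle Y\rangle$ if and only if $f(z)$ is an integer for every real affine function $f$ that is integer-valued on $Y$.

The first lemma is a known device (see [15] for a stronger form), and its short proof is included.

**Lemma 1:** Every finitely generated subring $R$ of $\mathbb R$ containing $1$ has a unital homomorphism to $\mathbb F_p$ for infinitely many primes $p$.

**Proof:** The $\mathbb Q$-algebra generated by $R$ is finitely generated. By the Nullstellensatz, its quotient by a maximal ideal is a number field $\mathbb Q(\theta)$, where $\theta$ may be taken to be an algebraic integer. The image of $R$ lies in $\mathbb Z[\theta,1/M]$ for some positive integer $M$. Like every non-constant integer polynomial, the minimal polynomial of $\theta$ has a root modulo infinitely many primes $p$. If $p$ does not divide $M$, sending $\theta$ to that root defines the homomorphism. ∎

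**Lemma 2 (Averaging Lemma):** Let $y_1,\dots,y_s\in\mathbb R^d$, not necessarily distinct, with $s>W(d)$. Then there are an index set $J$ with $|J|\ge2$ and weights $\lambda_j>0$ $(j\in J)$ of sum $1$ such that $z=\sum_{j\in J}\lambda_jy_j$ lies in the closure of $\langle\{y_j\mid j\in J\}\rangle$.

**Proof:** For each non-empty $J\subseteq\{1,\dots,s\}$, consider the affine functions $f$ that are integer-valued at all $y_j$ with $j\in J$. Their value vectors $(f(y_j))_{j\in J}$ form a subgroup of $\mathbb Z^J$. Choose a finite set $\Phi_J$ of such functions whose value vectors generate this subgroup.

Let $R$ be the ring generated by $1$, the coordinates of the $y_j$, and the coefficients of the functions in all the sets $\Phi_J$. Take $\rho:R\to\mathbb F_p$ from Lemma 1, and apply it to vectors coordinatewise. The Zero-Sum Theorem gives integers $0\le m_j<p$ with $\sum m_j=p$ and $\sum m_j\rho(y_j)=0$. Let $J=\{j\mid m_j>0\}$ and $\lambda_j=m_j/p$. Then $|J|\ge2$.

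If $f(y)=c_0+cy$ belongs to $\Phi_J$, the integer $\sum_{j\in J}m_jf(y_j)$ is mapped by $\rho$ to

$$p\,\rho(c_0)+\rho(c)\sum_j m_j\rho(y_j)=0 .$$

It is therefore divisible by $p$, so $f(z)=\sum\lambda_jf(y_j)$ is an integer. Since $f(z)$ depends additively on the value vector of $f$, the same holds for every affine function that is integer-valued at the $y_j$, $j\in J$. Now apply (F2). ∎

(For rational points, Lemma 2 is essentially Zakharov's bound on the number of vertices of a hollow polytope [16, Propositions 1.3 and 1.5].)

From now on we write $A=BC$, where $B$ has $d$ columns and $C$ has $d$ rows. Thus (1) is the system $By\le b$ in a variable $y=Cx$ that ranges over the subgroup $C\mathbb Z^n$ of $\mathbb R^d$.

**Theorem 1:** Let $P=\{x\mid Ax\le b\}$, where $A$ is real and has rank $d\ge1$. There are rational affine subspaces $L_1,\dots,L_N$, with $N\le W(d)$, such that $S\subseteq L_1\cup\dots\cup L_N$ and each $P\cap L_i$ has an integer point in its relative interior.

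**Proof:** Each $x\in S$ determines the set of rows that it satisfies with equality. Let $T_1,\dots,T_N$ be the distinct minimal sets obtained in this way, and let $x_i\in S$ determine $T_i$.

Suppose that $N>W(d)$, and apply Lemma 2 to the points $Cx_i$. We obtain $J$ and $\lambda$, together with integer affine combinations $x$ of the $x_i$, $i\in J$, for which $Ax$ is arbitrarily close to $\sum\lambda_iAx_i$. Such an $x$ satisfies the rows in $\bigcap_{i\in J}T_i$ with equality. If the approximation is close enough, it satisfies all other rows strictly. Since $|J|\ge2$, this contradicts the minimality of the $T_i$. Hence $N\le W(d)$.

Let $L_i$ be the affine hull of the integer points that satisfy the rows in $T_i$ with equality. It is rational, and the $L_i$ cover $S$. The rows in $T_i$ hold with equality throughout $L_i$, while the others are strict at $x_i$. So $x_i$ is in the relative interior of $P\cap L_i$. ∎

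For a feasible system of equations there is one subspace, and it is the rational representation of [12, Theorem 1]. Meyer and Wage used that representation to obtain a relaxation with the same recession cone as the integer hull. The same can now be done for inequalities. (For the role of interior integer points in such statements, see [7].)

**Corollary 1:** Let $S\ne\emptyset$, and write $P\cap L_i=\Pi_i+U_i$, with $\Pi_i$ a polytope and $U_i$ the recession cone. The polyhedron $P'=\operatorname{conv}\bigcup_i\Pi_i+\sum_iU_i$ satisfies $\operatorname{conv}S\subseteq P'\subseteq P$, and has the same recession cone as the closure of $\operatorname{conv}S$.

**Proof:** The inclusions are clear, so it suffices to show that each $u\in U_i$ is a recession direction of the closure of $\operatorname{conv}S$. Since $L_i$ is rational, Dirichlet's approximation theorem gives numbers $t_\nu\to\infty$ and integer vectors $g_\nu$ parallel to $L_i$ with $g_\nu-t_\nu u\to0$. The rows outside $T_i$ are strict at $x_i$, so $x_i+g_\nu\in S$ for large $\nu$. Finally, $(x_i+g_\nu)/t_\nu\to u$. ∎

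## 3. Binding Constraints

We first relate convex sets, inequalities and integer programs.

**Lemma 3:** For a subgroup $G\subseteq\mathbb R^d$, $h(G)$ is the supremum of the sizes of minimal finite systems $a_iy\le b_i$ with no solution in $G$. Moreover, $H(d)=\sup_Gh(G)$.

**Proof:** Such a system has at most $h(G)$ members, since each inequality defines a convex set. Conversely, let $F_1,\dots,F_N$, with $N\ge2$, be a minimal family of convex sets with no common point in $G$. Choose $g_j\in G$ lying in every $F_i$ with $i\ne j$, and describe each polytope $\operatorname{conv}\{g_i\mid i\ne j\}\subseteq F_j$ by finitely many inequalities. Together these inequalities have no solution in $G$. A subsystem that uses nothing from the $j$th description is satisfied by $g_j$. So a minimal infeasible subsystem has at least $N$ members.

The factorization $A=BC$ shows that $H(d)\le\sup_Gh(G)$. For the converse, let $By\le b$ be minimal with no solution in $G$. For each row choose a point of $G$ that satisfies the other rows, and let $C$ have these points as columns. Then $BCx\le b$ is a minimal system without integer solutions, and its rank is at most $d$. ∎

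Fix a subgroup $G\subseteq\mathbb R^d$ and a minimal system $a_iy\le b_i$ $(i=1,\dots,N)$ with no solution in $G$. For each of these rows choose a point of $G$ satisfying the others. Append, as rows $N+1,\dots,M$, the inequalities of a box containing the chosen points.

Following Bell and Scarf, we relax the first $N$ rows as far as possible. Because $G$ need not be closed, some rows become strict and others remain weak.

**Lemma 4:** There is a system $\Sigma$ of $M$ constraints, the $i$th being either $a_iy\le\beta_i$ or $a_iy<\beta_i$, with the following properties.

1. $\Sigma$ has no solution in $G$.
2. For each $j\le N$ there is a sequence of points of $G$ that satisfy all constraints of $\Sigma$ except the $j$th and converge to a point of $Q\equiv\{y\mid a_iy\le\beta_i,\ i=1,\dots,M\}$.

**Proof:** Leave the box unchanged and treat $j=1,\dots,N$ in turn. Let $Z_j$ be the set of points of $G$ that satisfy all current constraints except the $j$th. It is non-empty and bounded, and $a_jy>b_j$ on it. Put $\beta_j=\inf\{a_jy\mid y\in Z_j\}$. Replace row $j$ by $a_jy<\beta_j$ if the infimum is attained, and by $a_jy\le\beta_j$ otherwise.

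In both cases the old row implies the new one, and no point of $Z_j$ satisfies the new one. So the system remains infeasible. Choose a convergent sequence in $Z_j$ along which $a_jy\to\beta_j$. Later steps only relax other rows, so this sequence has property 2. ∎

To describe how $G$ approaches $Q$, we use the following notation, for $y\in\mathbb R^d$ and $I\subseteq\{1,\dots,M\}$:

$$\tau(y)\equiv\{i\mid a_iy=\beta_i\},$$

$$\Gamma_I\equiv\text{the closure of }\{y\in G\mid a_iy=\beta_i\text{ for all }i\in I\},$$

$$V_I\equiv\text{the largest linear subspace in the closure of }\{y\in G\mid a_iy=0\text{ for all }i\in I\}.$$

A non-empty $\Gamma_I$ is a coset of a closed subgroup. If $y\in\Gamma_I$, then $y+V_I\subseteq\Gamma_I$, and by (F1) these two sets coincide near $y$. Both $\Gamma_I$ and $V_I$ decrease as $I$ increases.

Call a pair $v=(I,T)$ with $I\subseteq T\subseteq\{1,\dots,M\}$ *admissible* if

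- **(A1)** some point $y\in Q\cap\Gamma_I$ has $\tau(y)=T$, and
- **(A2)** no $a_i$ with $i\in T\setminus I$ vanishes identically on $V_I$.

Write $I_v,T_v$ for the two sets of an admissible pair $v$, and fix a point $y_v$ as in (A1). Call $v$ *strict* if $I_v$ contains the index of a strict constraint of $\Sigma$, and *weak* otherwise. For a strict pair, let $K_v$ consist of one such index. For a weak pair, the next lemma defines $K_v$.

**Lemma 5:** If $v=(I,T)$ is weak, then $\dim V_I\ge1$, and there are a non-empty set $K_v\subseteq T\setminus I$ and numbers $\alpha_i>0$ such that

$$|K_v|\le\dim V_I+1,\qquad\sum_{i\in K_v}\alpha_ia_iu=0\quad\text{for all }u\in V_I.\tag{3}$$

**Proof:** Suppose that some $u\in V_I$ has $a_iu<0$ for all $i\in T\setminus I$. For small $\varepsilon>0$, the point $y_v+\varepsilon u\in\Gamma_I$ satisfies every constraint outside $I$ strictly. So do nearby points of $G$ that satisfy the constraints in $I$ with equality. Those constraints are weak, so such points solve $\Sigma$, a contradiction.

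In particular $T\ne I$, since otherwise $u=0$ would serve. By (A2), $\dim V_I\ge1$. By Gordan's theorem, $0$ is a convex combination of the restrictions to $V_I$ of the $a_i$, $i\in T\setminus I$. Carathéodory's theorem now gives (3). ∎

For admissible pairs, write $v\preceq v'$ if $I_v\subseteq I_{v'}$ and $T_v\subseteq T_{v'}$. Say that $v$ *covers* $v'$ if $v\preceq v'$ and, in addition, either $v$ is strict or $K_v\not\subseteq I_{v'}$. Every admissible pair covers itself.

List the admissible pairs in an order that extends $\preceq$, and select each pair that is not covered by a previously selected one. The set $\mathcal S$ of selected pairs has two properties:

- **(S1)** every admissible pair is covered by a member of $\mathcal S$;
- **(S2)** no member of $\mathcal S$ covers a different member.

**Lemma 6:** Every $j\le N$ belongs to $K_v$ for some $v\in\mathcal S$.

**Proof:** Take the sequence $y^{(\nu)}\to y\in Q$ given for $j$ by Lemma 4. After passing to a subsequence, $\tau(y^{(\nu)})$ is a constant set $I'$. Put $T'=\tau(y)$. Then $I'\subseteq T'$ and $y\in\Gamma_{I'}$, and $y^{(\nu)}-y\in V_{I'}$ for large $\nu$. For $i\in T'\setminus I'$ we have $a_i(y^{(\nu)}-y)\ne0$. Hence $(I',T')$ is admissible, and some $v\in\mathcal S$ covers it.

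If $v$ is strict, then $K_v=\{i\}$, where $i\in I_v\subseteq I'$ is the index of a strict constraint. The points $y^{(\nu)}$ violate this constraint, so $i=j$.

If $v$ is weak, then $K_v\subseteq T'$ and $V_{I'}\subseteq V_{I_v}$. For large $\nu$, (3) therefore gives

$$\sum_{i\in K_v}\alpha_i\bigl(a_iy^{(\nu)}-\beta_i\bigr)=0 .$$

If $j\notin K_v$, every term is non-positive, and so every term is zero. This means that $K_v\subseteq I'$, contrary to the definition of covering. ∎

**Lemma 7:** $\sum_{v\in\mathcal S}|K_v|\le2W(d)$.

**Proof:** We attach to each $v\in\mathcal S$ an affinely independent set $Y_v\subseteq y_v+V_{I_v}$. If $v$ is strict, let $Y_v=\{y_v\}$. If $v$ is weak, fix an index $i(v)\in K_v$. By (A2), $V_{I_v}$ has a basis $u_1,\dots,u_k$ with $a_{i(v)}u_t=1$ for all $t$. Let $Y_v=\{y_v+u_1,\dots,y_v+u_k\}$.

By Lemma 5, $|K_v|\le2|Y_v|$ in both cases. It thus suffices to show that $\sum|Y_v|\le W(d)$.

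Suppose otherwise, and apply Lemma 2 to the concatenation of the lists $Y_v$. We obtain a sublist $J$ with at least two terms, and a convex combination $z$ of its terms, with positive weights, that lies in the closure of $\langle J\rangle$. Let $\mathcal V$ be the set of pairs $v$ that contribute to $J$, and let $\lambda_v>0$ be the total weight contributed by $Y_v$. Observe that

$$\text{no affine function takes exactly the two values }0\text{ and }1\text{ on }J.\tag{4}$$

Indeed, its value at $z$ would lie strictly between $0$ and $1$, contrary to (F2). Since each $Y_v$ is affinely independent, (4) shows that $|\mathcal V|\ge2$.

Put $I=\bigcap_{v\in\mathcal V}I_v$ and $T=\bigcap_{v\in\mathcal V}T_v$. We claim that $(I,T)$ is admissible. All terms of $J$ lie in the closed coset $\Gamma_I$, so $z\in\Gamma_I$. The point $\bar z=\sum_{v\in\mathcal V}\lambda_vy_v$ differs from $z$ by an element of $\sum_{v\in\mathcal V}V_{I_v}\subseteq V_I$, so $\bar z\in\Gamma_I$ as well. Since the $y_v$ lie in $Q$ and the weights are positive, $\bar z\in Q$ and $\tau(\bar z)=T$. This is (A1). If $i\in T\setminus I$, then $i\in T_v\setminus I_v$ for some $v\in\mathcal V$, so $a_i$ does not vanish identically on $V_{I_v}\subseteq V_I$. This is (A2).

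By (S1), some $w\in\mathcal S$ covers $(I,T)$. In particular $w\preceq v$ for every $v\in\mathcal V$. If $w$ were strict, it would cover every member of $\mathcal V$, which contradicts (S2) because $|\mathcal V|\ge2$.

So $w$ is weak and $K_w\not\subseteq I$. Hence $K_w\not\subseteq I_v$ for some $v\in\mathcal V$. Then $w$ covers $v$, so $w=v\in\mathcal V$ by (S2). For every other $v'\in\mathcal V$, (S2) forces $K_w\subseteq I_{v'}$. The affine function

$$f(y)=a_{i(w)}y-\beta_{i(w)}$$

therefore equals $1$ on $Y_w$ and $0$ on each $Y_{v'}$ with $v'\in\mathcal V\setminus\{w\}$. This contradicts (4). ∎

**Theorem 2:** Let $d\ge1$. Every subgroup $G\subseteq\mathbb R^d$ has $h(G)\le\binom{2d}{d}+2$. Consequently, if $A$ is a real matrix of rank $d$ and $Ax\le b$ has no integer solution, then some subsystem of at most $\binom{2d}{d}+2$ inequalities has no integer solution.

**Proof:** Lemmas 6 and 7 give $N\le2W(d)$ for every minimal system with no solution in $G$. Apply Lemma 3. ∎

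The theorem extends in the usual way to optimization and to continuous variables. No optimal solution is assumed to exist.

**Corollary 2:**

(a) Suppose that $\gamma=\sup\{cx\mid x\in S\}$ is finite, and that $A$ with the row $c$ appended has rank $d\ge1$. Then all but at most $\binom{2d}{d}+1$ of the constraints can be deleted without changing $\gamma$.

(b) Suppose that $A$ has rank $d\ge1$ and that $Ax+A'x'\le b$ has no solution with $x\in\mathbb Z^n$ and $x'\in\mathbb R^k$. Then some subsystem of at most $(k+1)\bigl(\binom{2d}{d}+2\bigr)$ inequalities has no such solution.

**Proof:** (a) Factor the enlarged matrix through $\mathbb R^d$, and apply the bound on $h(G)$ to the constraints together with $cx>\gamma$. Since $S\ne\emptyset$, the resulting infeasible subfamily includes $cx>\gamma$.

(b) For each set of at most $k+1$ rows, consider the convex set of those $y\in\mathbb R^d$ for which these rows of $By+A'x'\le b$ have a real solution $x'$. By Helly's theorem in $\mathbb R^k$, no point of $C\mathbb Z^n$ lies in all these sets. Apply Theorem 2 to them. ∎

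## 4. Lower Bounds

Call a finite set $X\subseteq G$ *empty in $G$* if no convex combination of its points with two or more positive weights lies in $G$. In that case the sets $\operatorname{conv}(X\setminus\{x\})$, $x\in X$, have no common point in $G$, while every proper subfamily has one. Hence

$$h(G)\ge|X| .\tag{5}$$

We construct large empty sets by adding a few irrational coordinates to lattice points. Irrational coordinates were used to exclude unwanted integer points in [6, Example 4.2] and in [1].

For each $k\ge1$, choose vectors $\theta_1,\theta_2,\dots\in\mathbb R^k$ whose entries are square roots of primes, no prime being used twice. Let $D_k$ be the group they generate. We use the theorem of Besicovitch [4] that the square roots of distinct squarefree positive integers are rationally independent.

**Example 1:** One irrational coordinate already raises the base above $2$. Let $E$ consist of the nine points

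$$(0,0,0),\ (1,0,0),\ (0,1,0),\ (1,1,0),\ (2,0,1),\ (2,1,1),\ (0,2,1),\ (1,2,1),\ (2,2,2).$$

This configuration goes back to Elsholtz [10], and the coordinates are those of [16]. Inspection of the levels $x_3=0,1,2$ shows that all nine points are vertices of $\operatorname{conv}E$, and that the only other integer point of $\operatorname{conv}E$ is $(1,1,1)$. That point lies on the face $x_1+x_2=2x_3$, whose four vertices have even first coordinate. Put $g(x)=\lfloor x_1/2\rfloor$ and

$$X=\Bigl\{\Bigl(s_1,\dots,s_r,\ \sum_{t=1}^r g(s_t)\,\theta_t\Bigr)\ \Big|\ s_1,\dots,s_r\in E\Bigr\}\subseteq\mathbb Z^{3r}\times D_1 .$$

Suppose that a convex combination of $X$ lies in this group. For each $t$, either $s_t$ is constant over the points used, or it averages to $(1,1,1)$, in which case $g(s_t)$ averages to $1/2$. Rational independence of the $\theta_t$ rules out the second case. So $X$ is empty, and $h(\mathbb Z^{3r}\times D_1)\ge9^r$. A lattice of the same dimension has Helly number $2\cdot8^r$. ∎

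To reach the base $e$ we need two lemmas. The first extends the rational independence argument of [12] to equations in which a few variables are continuous.

**Lemma 8:** Let $\lambda_1,\lambda_2,\dots$ be real numbers, at most $k-1$ of them non-zero. If $\sum_j\lambda_j\theta_j\in D_k$, then every $\lambda_j$ is an integer.

**Proof:** For some $M\ge k$, the vector $\lambda$ is supported on the first $M$ indices and $\Theta\lambda=\Theta\mu$, where $\Theta=(\theta_1,\dots,\theta_M)$ and $\mu\in\mathbb Z^M$. The vector $\lambda-\mu$ lies in the span of $\mu$ and at most $k-1$ unit vectors. Hence it lies in the real column space of a rational $M\times k$ matrix $U$ of rank $k$. By the Cauchy–Binet formula,

$$\det(\Theta U)=\sum_{|J|=k}\det\Theta_J\,\det U_J ,$$

where $J$ selects columns of $\Theta$ and rows of $U$. The terms in the expansions of all the $\det\Theta_J$ are, up to sign, square roots of distinct squarefree integers. So the numbers $\det\Theta_J$ are rationally independent. Some $\det U_J$ is non-zero, so $\Theta U$ is invertible. Thus $\lambda=\mu$. ∎

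Write $[q]=\{1,\dots,q\}$, and call a product of $r$ subsets of $[q]$, each of size $m$, an *$m$-box*. The next lemma is the usual random choice from zero-error list decoding (compare [9]).

**Lemma 9:** Let $k\ge2$, $r\ge1$ and $1\le m<q$, and put $M_m=\lceil(q/m)^r\,2^{-qr/k}\rceil$. There is a sequence $w_{m,1},\dots,w_{m,M_m}$ in $[q]^r$ such that each $m$-box contains $w_{m,j}$ for at most $k-1$ indices $j$.

**Proof:** We may assume that $M_m\ge k$, and then $\binom{M_m}{k}\le(M_m-1)^k$. Choose the terms independently and uniformly. There are at most $2^{qr}$ boxes, so the probability that some $m$-box contains $k$ terms is at most

$$2^{qr}(M_m-1)^k(m/q)^{rk}<1 .\qquad∎$$

**Theorem 3:** For all integers $q,k\ge2$ and $r\ge1$, the group $G=\mathbb Z^{qr}\times D_k^{\,q-1}$ contains a set $X$ that is empty in $G$ and satisfies

$$|X|\ \ge\ \Bigl(\frac{q^q}{q!}\Bigr)^{r}\,2^{-q(q-1)r/k}.\tag{6}$$

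**Proof:** Identify $\mathbb Z^{qr}$ with the integer $q\times r$ matrices. For $w\in[q]^r$, let $\chi(w)$ be the matrix whose $t$th column is the unit vector indexed by $w_t$. For $j=(j_1,\dots,j_{q-1})$ with $1\le j_m\le M_m$, put

$$x(j)=\Bigl(\sum_{m=1}^{q-1}\chi(w_{m,j_m}),\ \theta_{j_1},\dots,\theta_{j_{q-1}}\Bigr)\in G .$$

These points are distinct. Let $X$ be the set of them. Then $|X|=\prod_mM_m$, and (6) follows from $\prod_{m=1}^{q-1}(q/m)=q^q/q!$.

Let $\lambda$ be a probability distribution on the tuples $j$ such that $\sum_j\lambda_jx(j)\in G$, and let $\lambda^m$ be the marginal distribution of $j_m$. Suppose that $\lambda$ is not concentrated at one tuple. Let $m$ be the largest index for which $\lambda^m$ is not concentrated at one value.

The indices above $m$ contribute integer matrices to the first component. Hence

$$Z=\sum_{m'\le m}\ \sum_i\lambda^{m'}_i\,\chi(w_{m',i})$$

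is an integer matrix. It is non-negative and each of its columns has sum $m$, so each column has at most $m$ non-zero entries. All words $w_{m,i}$ with $\lambda^m_i>0$ therefore lie in one $m$-box. By Lemma 9, $\lambda^m$ has at most $k-1$ non-zero entries.

On the other hand, $\sum_i\lambda^m_i\theta_i\in D_k$. By Lemma 8, $\lambda^m$ is an integer vector. It is thus concentrated at one value, a contradiction. ∎

**Corollary 3:**

(a) For each $0<\varepsilon<1$ there are an integer $\kappa$ and a subgroup $D\subseteq\mathbb R^\kappa$ such that $h(\mathbb Z^l\times D)\ge(e-\varepsilon)^l$ for all sufficiently large $l$.

(b) As $d\to\infty$, there are minimal systems without integer solutions that have real algebraic data, rank at most $d$, and at least $\exp(d-O(d^{3/4}\log d))$ inequalities.

(c) As $d\to\infty$, there are systems with real algebraic data and rank at most $d$ for which every family of subspaces with the properties in Theorem 1 has at least $\exp(d-O(d^{3/4}\log d))$ members.

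**Proof:** Given $l\ge q$, take $k=q^2$ and $r=\lfloor l/q\rfloor$ in Theorem 3, and pad the points with zero coordinates. Since $\log(q^q/q!)\ge q-1-\tfrac12\log q$, we obtain a set $X$, empty in $\mathbb Z^l\times D_k^{\,q-1}$, with

$$\log|X|\ \ge\ l-q-\frac lq\Bigl(2+\tfrac12\log q\Bigr).\tag{7}$$

For (a), fix $q$ large in terms of $\varepsilon$ and use (5).

For (b), take $q=\lfloor d^{1/4}\rfloor$ and $l=d-(q-1)q^2$. The group then lies in $\mathbb R^d$, and (7) becomes $\log|X|\ge d-O(d^{3/4}\log d)$. Apply the construction in Lemma 3 to the sets $\operatorname{conv}(X\setminus\{x\})$. All points of the group are algebraic, so the inequalities can be chosen algebraic.

For (c), keep this $X$, let $C$ have its points as columns, and let $P=\{x\mid Cx\in\operatorname{conv}X\}$. Then $C$ maps $S$ onto $X$. Suppose that $P\cap L$ has an integer point $x$ in its relative interior. Then $Cx$ is a vertex of $\operatorname{conv}X$ and is also a relative interior point of $C(P\cap L)$. Hence $C(P\cap L)=\{Cx\}$. At least $|X|$ subspaces are therefore needed to cover $S$. ∎

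Theorem 2 and Corollary 3(b) establish (2). Part (a) shows how differently continuous variables and irrational coefficients behave. A fixed number $\kappa$ of continuous variables multiplies the bound $2^l$ only by $\kappa+1$, whereas a fixed number of irrational linear forms in further integer variables can raise its base to at least $e-\varepsilon$.

The exact exponential growth rate of $H(d)$ is not determined here. The constant $4$ enters only through the Zero-Sum Theorem, and Lemma 1 supplies arbitrarily large primes. Any improvement of that theorem for all large primes would therefore improve Theorems 1 and 2.

## REFERENCES

1. M. Aprile, G. Averkov, M. Di Summa and C. Hojny, The role of rationality in integer-programming relaxations, Math. Programming 205 (2024), 745-771.

2. G. Averkov and R. Weismantel, Transversal numbers over subsets of linear spaces, Adv. Geom. 12 (2012), 19-28.

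3. D. E. Bell, A theorem concerning the integer lattice, Studies in Appl. Math. 56 (1977), 187-188.

4. A. S. Besicovitch, On the linear independence of fractional powers of integers, J. London Math. Soc. 15 (1940), 3-6.

5. N. Bourbaki, General Topology, Chapters 5-10, Springer-Verlag, Berlin, 1989.

6. J. A. De Loera, R. N. La Haye, D. Oliveros and E. Roldán-Pensado, Helly numbers of algebraic subsets of $\mathbb R^d$, arXiv:1508.02380, 2015.

7. S. S. Dey and D. A. Morán R., Some properties of convex hulls of integer points contained in general convex sets, Math. Programming 141 (2013), 507-526.

8. J.-P. Doignon, Convexity in cristallographical lattices, J. Geometry 3 (1973), 71-85.

9. P. Elias, Zero error capacity under list decoding, IEEE Trans. Inform. Theory 34 (1988), 1070-1074.

10. C. Elsholtz, Lower bounds for multidimensional zero sums, Combinatorica 24 (2004), 351-358.

11. A. J. Hoffman, Binding constraints and Helly numbers, Ann. New York Acad. Sci. 319 (1979), 284-288.

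12. R. R. Meyer and M. L. Wage, On the Polyhedrality of the Convex Hull of the Feasible Set of an Integer Program, MRC Technical Summary Report #1653, University of Wisconsin-Madison, July 1976.

13. E. Naslund, Exponential bounds for the Erdős–Ginzburg–Ziv constant, J. Combin. Theory Ser. A 174 (2020), 105185.

14. H. E. Scarf, An observation on the structure of production sets with indivisibilities, Proc. Nat. Acad. Sci. U.S.A. 74 (1977), 3637-3641.

15. V. H. Vu, M. M. Wood and P. M. Wood, Mapping incidences, J. London Math. Soc. 84 (2011), 433-445.

16. D. Zakharov, Convex geometry and the Erdős–Ginzburg–Ziv problem, arXiv:2002.09892, published version of July 2026.
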